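# Local and Global Polymatrix Decomposability in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for self-play in multiplayer games depend on the distance $\delta$ from the game to a constant-sum polymatrix game. In a large game this distance is measured locally, by fitting the match-ups among a few strategy profiles. We ask what such fits imply about the whole game. Let $\delta_k$ be the largest fitting error over all sets of $k$ profiles. We show that for $n\ge3$ players, the worst-case ratio $\delta/\delta_k$ converges to exactly $n-2$ as $k$ grows, uniformly in the size of the game. Local fits therefore determine the global distance for three players, and fail to do so for four or more. We also show that some guarantees need no global decomposition. If seats are assigned at random, a strategy learned with regret $\epsilon$ earns its average training utility, less $\epsilon+6\delta_2$, against arbitrary opponents. This holds without subgame stability.

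## 1 Introduction

An agent trained by self-play must eventually face opponents it has never met. In two-player constant-sum games, the minmax theorem protects it. MacQueen & Wright (2023) extended this protection to multiplayer games that lie within $\delta$ of a *constant-sum polymatrix* (CSP) game, provided that game has a further property, called subgame stability.

Games of practical interest are too large for $\delta$ to be computed directly. MacQueen & Wright instead fit a CSP game to the match-ups among 30 self-play runs. They repeat this on three-player Leduc poker and find a good fit each time. They conjecture that the well-played part of multiplayer Texas hold 'em is close to a subgame stable CSP game.

Each repetition of such an experiment produces a different decomposition, whereas the conjecture asks for a single one. Suppose that *every* set of $k$ runs has a good fit. Must one CSP game fit all the runs together?

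The answer depends on the number of players. We show that assembling local fits into a global one multiplies the error by at most $n-2+o(1)$ as $k\to\infty$, however many strategies the game has. For no $k$ can the factor be brought below $n-2$. With three players and $k=30$ it is at most $16/13$. With six players it is at least $4$ for every $k$. We also determine its order of growth when $k$ is small. Finally, we prove guarantees for self-play directly from fits to two profiles, which avoids this loss.

The closest prior work is that of MacQueen & Wright (2023), who define both the global distance and its neighborhood version but do not bound the first by the second. Li & Huang (2026) use the global distance in a bound for subgame resolving, and show that it can be large in poker-style games. Local-to-global questions have been studied for nearly additive set functions (Kalton & Roberts, 1983; Feige et al., 2017) and for metric embeddings (Charikar et al., 2010). From the latter area we borrow the use of graphs without short cycles. Our dual certificates are analogues of the cycles used in approximation by sums of univariate functions (Diliberto & Straus, 1951; Golomb, 1959; Ismailov, 2007). We know of no earlier local-to-global bound for CSP games.

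After defining local decomposability, we give a game in which it is misleading, and then show that this game is asymptotically the worst case. We end with the guarantees for self-play.

## 2 Background

**Normal Form Games.** A game $G$ has a set $N$ of $n\ge3$ players, finite sets of pure strategies $\mathrm P_i$, and utility functions $u_i$. We write $S_i$ for the mixed strategies of player $i$ and $S$ for the mixed profiles, and we extend utilities multilinearly. Pure profiles are denoted by $\rho$.

A distribution $\mu$ over pure profiles is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if
$$\mathbb E_{\rho\sim\mu}[u_i(s_i,\rho_{-i})-u_i(\rho)]\le\epsilon\qquad\text{for all } i\in N,\ s_i\in S_i.$$
Self-play with average external regret at most $\epsilon$ produces an $\epsilon$-CCE. The learner then deploys its profile of marginals, $s^\mu$.

**Constant-Sum Polymatrix Games.** A game is *polymatrix* if each $u_i$ is a sum over $j\ne i$ of functions of $(\rho_i,\rho_j)$. It is *CSP* if, in addition, $\sum_i u_i$ is constant. Any CSP game can be rewritten, without changing any $u_i$, so that each two-player subgame is constant-sum (Cai & Daskalakis, 2011; Cai et al., 2016).

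Call a family of functions $w_{ij}:\mathrm P_i\times\mathrm P_j\to\mathbb R$ *skew* if $w_{ij}(a,b)=-w_{ji}(b,a)$, and put
$$w_i(s)=\sum_{j\ne i}w_{ij}(s_i,s_j).$$
Constant transfers between players are skew. Hence the CSP games are exactly those with utilities $c+w_i$, where $c\in\mathbb R$ and $w$ is skew.

## 3 Local Decomposability

A *$k$-box* is a set $B=\prod_iB_i$ with $B_i\subseteq S_i$ and $1\le|B_i|\le k$. These are exactly the sets of match-ups among $k$ strategy profiles. A box is *pure* if it contains only pure profiles.

**Definition 3.1 (Local distance).** Let
$$\delta(G,B)=\min_{c,\ w\text{ skew}}\ \max_{i\in N,\ s\in B}|u_i(s)-c-w_i(s)|.$$
A minimizer is a *fit* on $B$. The *local distance* $\delta_k(G)$ is the supremum of $\delta(G,B)$ over $k$-boxes. The *global distance* is $\delta(G)=\delta(G,\prod_i\mathrm P_i)$.

In the terminology of MacQueen & Wright, $\delta(G,B)$ is the least $\delta$ for which $G$ is $\delta$-CSP in the neighborhood of $B$. Clearly $\delta_2\le\delta_3\le\dots\le\delta$. To study only a finite collection of strategies, such as a large pool of self-play runs, one applies our results to the game that has these as its pure strategies.

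A mixed strategy may have very large support, but it reveals no more than a pure one.

**Proposition 3.2.** *The supremum defining $\delta_k(G)$ is attained on a pure $k$-box.*

**Definition 3.3 (Local-to-global gap).** For $k\ge2$, let $\Lambda(n,k)$ be the least number such that $\delta(G)\le\Lambda(n,k)\,\delta_k(G)$ for every $n$-player game $G$.

## 4 From Local to Global Decomposability

### 4.1 A Game That Decomposes Only Locally

Fix $n$ and $k$. Choose a finite group $\Gamma$ with elements $g_{ij}$, $i<j$, such that no nonempty reduced word of length at most $nk$ in these elements and their inverses is the identity. Such a group exists because free groups are residually finite. Put $g_{ji}=g_{ij}^{-1}$.

Each player chooses a convention $x\in\Gamma$ and a sign $\sigma\in\{\pm1\}$. We say that strategy $(x,\sigma)$ of player $i$ is *adjacent* to strategy $(xg_{ij},\sigma)$ of player $j$. Every strategy has exactly one neighbor belonging to each other player. The adjacency graph has no cycle of length at most $nk$.

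Let $\nu_i(\rho)$ be the number of opponents whose strategy is adjacent to $\rho_i$, and let $\sigma(a)$ be the sign of a strategy $a$. The utilities are
$$u_i(\rho)=\sigma(\rho_i)\,(\nu_i(\rho)-1),$$
so $|u_i|\le n-2$.

First consider a pure $k$-box. Its strategies induce a forest, and we root each tree. Let $w_{ij}(a,b)$ equal $\sigma(a)$ if $b$ is a child of $a$, $-\sigma(a)$ if $b$ is the parent of $a$, and $0$ otherwise. Adjacent strategies have equal signs, so $w$ is skew. On the box,
$$u_i(\rho)-w_i(\rho)=\sigma(\rho_i)\big(2\cdot\mathbf 1[\text{the parent of }\rho_i\text{ is played}]-1\big)\in\{\pm1\}.$$
By Proposition 3.2, $\delta_k\le1$.

Now consider the whole game. For a strategy $a$ of player $i(a)$, let $\rho^a$ be the profile consisting of $a$ and its neighbors. Every CSP game satisfies
$$\sum_a\sigma(a)\big(c+w_{i(a)}(\rho^a)\big)=0,$$
because the signs are balanced and each edge contributes two opposite terms. But $\sigma(a)u_{i(a)}(\rho^a)=n-2$ for every $a$. Thus $\delta=n-2$, and no CSP game fits better than the zero game.

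We can make the game zero-sum by subtracting $\frac1n\sum_ju_j$ from every utility. The same local fits then have error at most $2(n-1)/n$. In the original game, every player other than $i(a)$ receives $0$ at $\rho^a$. The same global argument therefore gives $\delta\ge(n-2)(n-1)/n$. After rescaling, we have proved the following.

**Theorem 4.1.** *For all $n\ge3$ and $k\ge2$, there is an $n$-player game with utilities in $[-1,1]$, $\delta=1$ and $\delta_k\le1/(n-2)$. There is also a zero-sum game with $\delta>0$ and $\delta\ge\frac{n-2}{2}\delta_k$.*

### 4.2 The Exact Gap

Our main result is that, for large $k$, no game behaves worse than this example.

**Theorem 4.2.** *Let $n\ge3$, let $\ell\ge2$ be an integer, and let $k\ge(10\ell)^9n^{19}$. Then*
$$n-2\ \le\ \Lambda(n,k)\ \le\ (n-2)\Big(1+\frac9{\ell-1}\Big).$$
*In particular, $\lim_{k\to\infty}\Lambda(n,k)=n-2$.*

**Proof idea.** By duality, the global error is certified by an $(n-1)$-regular graph whose $V$ nodes are signed utility evaluations. To turn this into a local certificate, we break the graph into small pieces. We can keep almost all of a spanning tree, so only about $(n-3)V/2$ edges are cut. Each cut is repaired with two new nodes that leave the total value unchanged. The original value is then spread over about $(n-2)V$ nodes. The repairs leave loose ends, and most of the work lies in cancelling these at negligible cost.

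We have not optimized the threshold on $k$. With three players the certificate is a cycle, and a direct argument gives a bound that is useful for small $k$.

**Proposition 4.3.** *If $k\ge6$ and $h=\lfloor k/2\rfloor$, then $\Lambda(3,k)\le\frac{h+1}{h-2}$.*

### 4.3 Decomposing With Few Runs

Two profiles already give the right order of growth in $n$. When there are many players, the gap is controlled instead by the fraction of strategies that a box can hold.

**Theorem 4.4.** *Let $2\le k\le m$. If every player has at most $m$ pure strategies, then*
$$\delta\le\Big(7+12\min\Big\{n-1,\ \frac{m-1}{k-1}\Big\}\Big)\,\delta_k.$$
*For fixed $m$ and $k$, there are such games with $\delta/\delta_k\ge\frac{m-1}{k}-o(1)$ as $n\to\infty$.*

The worst ratio over all $n$-player games is therefore $\Theta(n)$ for every $k\ge2$. The worst ratio over all games with $m$ strategies per player is $\Theta(m/k)$.

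## 5 Guarantees via Local Decomposability

MacQueen & Wright show that the marginals of a CCE form a $2(n+1)\delta$-Nash equilibrium. Substituting Theorem 4.4 would give a bound of order $n^2\delta_2$. We can do better by never forming a global fit.

We also consider *random seating*, which models the rotation of seats in poker. The learner brings the profile $s^\mu$. Its opponents bring arbitrary profiles $y^1,\dots,y^{n-1}\in S$, which may be chosen jointly and with knowledge of $s^\mu$. The $n$ agents are assigned to the $n$ seats uniformly at random, and each plays the component of its profile for its own seat.

**Theorem 5.1.** *Let $\mu$ be an $\epsilon$-CCE of $G$, and let $\bar u=\frac1n\sum_i\mathbb E_{\rho\sim\mu}u_i(\rho)$.*

1. *The profile $s^\mu$ is an $n(\epsilon+8\delta_2)$-Nash equilibrium.*
2. *Under random seating, the learner's expected utility against any opponents is at least $\bar u-\epsilon-6\delta_2$.*

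**Proof idea.** The minmax theory of CSP games (Cai & Daskalakis, 2011; Cai et al., 2016) rests on a skew-symmetry identity. That identity involves only two profiles at a time, so a different fit can be used in each application.

For $\epsilon=0$, part 1 is never more than four times the earlier bound. On the games of Theorem 4.1 it is smaller by a factor of order $n$.

Part 2 has no dependence on $n$ and needs no subgame stability. It is an average over seats, and it has to be: the Offense-Defense game of MacQueen & Wright is CSP and has a vulnerable seat. In a constant-sum game, $\bar u$ is the *equal share* of Ge et al. (2024). They show that in general an equal share cannot be secured against opponents who use different strategies or who adapt to the learner.

## 6 Conclusion

We determined how much is lost in passing from decompositions on small sets of strategies to a decomposition of the whole game. The limiting factor is $n-2$, so evidence from three-player games is in this respect the most favorable case. Two guarantees for self-play avoid the loss altogether.

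Our results concern $\delta$ alone and place no stability requirement on the fits. The quantity $\delta_k$ is also a worst case over boxes, whereas an experiment examines only some of them. For games that are themselves zero-sum, we have placed the limiting factor between $(n-2)/2$ and $n-2$. Its exact value for $n\ge4$ remains open.

## References

Cai, Y. and Daskalakis, C. On minmax theorems for multiplayer games. *SODA*, 2011.

Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research*, 41(2), 2016.

Charikar, M., Makarychev, K., and Makarychev, Y. Local global tradeoffs in metric embeddings. *SIAM Journal on Computing*, 39(6), 2010.

Diliberto, S. P. and Straus, E. G. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1(2), 1951.

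Feige, U., Feldman, M., and Talgam-Cohen, I. Approximate modularity revisited. *STOC*, 2017.

Ge, J., Wang, Y., Li, W., and Jin, C. Securing equal share: A principled approach for learning multiplayer symmetric games. arXiv:2406.04201, 2024.

Golomb, M. Approximation by functions of fewer variables. In *On Numerical Approximation*, 1959.

Hakimi, S. L. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279(4), 1965.

Ismailov, V. E. On the theorem of M. Golomb. arXiv:0708.3503, 2007.

Kalton, N. J. and Roberts, J. W. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS*, 278(2), 1983.

Li, B. and Huang, L. Safe subgame resolving in multiplayer games. arXiv:2611.25981, 2026.

MacQueen, R. and Wright, J. R. Guarantees for self-play in multiplayer games via polymatrix decomposability. *NeurIPS*, 2023.

## Appendix A Omitted Proofs

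### A.1 Proof of Proposition 3.2

Let $\eta$ be the largest error on a pure $k$-box, and let $B$ be any $k$-box. For each $i$, consider the vectors $z_i\ge0$, indexed by the union of the supports of the strategies in $B_i$, that satisfy
$$\sum_az_i(a)s_i(a)=1\qquad\text{for all }s_i\in B_i.$$
They form a bounded polytope. It contains the all-ones vector, and each of its vertices has at most $k$ nonzero entries. Choose, independently for each player, a random vertex $z_i$ whose mean is the all-ones vector.

For $s_i\in B_i$, the entrywise product $z_is_i$ is a mixed strategy supported in $\operatorname{supp}z_i$. Let $(c^z,w^z)$ be a fit on the pure $k$-box $\prod_i\operatorname{supp}z_i$. Then
$$|u_i(zs)-c^z-w_i^z(zs)|\le\eta\qquad\text{for all }s\in B.$$
Put $c=\mathbb Ec^z$ and $w_{ij}(a,b)=\mathbb E[z_i(a)z_j(b)w^z_{ij}(a,b)]$, extending each $z_i$ by zero. This $w$ is skew, and $\mathbb Ew_i^z(zs)=w_i(s)$. Independence gives $\mathbb Eu_i(zs)=u_i(s)$. Hence $\delta(G,B)\le\eta$. ∎

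### A.2 Certificates

The next two proofs share the following setup. Let $\eta=\delta_k(G)$ and $h=\lfloor k/2\rfloor$.

**Removing the constant.** For an $h$-box $B$, consider the set of $c$ for which some skew $w$ satisfies $|u_i-c-w_i|\le\eta$ on $B$ for all $i$. This set is a projection of a polyhedron, and it is bounded because $\sum_iw_i=0$. It is therefore a compact interval. Any two $h$-boxes lie in a common $k$-box, so these intervals intersect pairwise and have a common point $c$.

For this $c$, choose a skew $w^*$ that minimizes
$$\Delta=\max_{i,\rho}|e_i(\rho)|,\qquad\text{where }e_i=u_i-c-w_i^*.$$
Since $\delta\le\Delta$, it suffices to bound $\Delta$. We may assume $\Delta>\eta$.

On every $h$-box $B$, some skew $w$ satisfies
$$|e_i-w_i|\le\eta\ \text{ on }B,\qquad |w_{ij}|\le10\Delta\ \text{ on }B_i\times B_j.\tag{1}$$
The first bound follows from the choice of $c$, and it gives $|w_i|\le2\Delta$ on $B$. Changing either argument of $w_{ij}$ within the box therefore changes its value by at most $4\Delta$. Now fix $s\in B$ and add to each $w_{ij}$ the constant $(w_i(s)-w_j(s))/n-w_{ij}(s_i,s_j)$. This preserves skewness and every $w_i$, and afterwards $|w_{ij}|\le4\Delta/n+8\Delta\le10\Delta$.

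**Nodes.** A *node* is a triple $(i,s,\sigma)$ with $i\in N$, $s\in S$ and $\sigma=\pm1$. Its *value* is $\sigma e_i(s)$. Its *form* is the linear function $w\mapsto\sigma w_i(s)$ on skew families. A multiset of nodes is *balanced* if its forms sum to zero. By (1), a balanced multiset whose profiles lie in an $h$-box has average value at most $\eta$.

There is a nonempty balanced multiset $X$ of nodes that all have pure profiles and value $\Delta$. To see this, suppose that zero were outside the convex hull of the forms of such nodes. Some $w$ would then make all these forms positive, and adding a small multiple of $w$ to $w^*$ would reduce $\Delta$. The forms have integer coefficients, so zero is a rational convex combination of them. Clearing denominators gives $X$.

### A.3 Proof of Proposition 4.3

Use the coordinates $w_{12}(\rho_1,\rho_2)$, $w_{23}(\rho_2,\rho_3)$ and $w_{31}(\rho_3,\rho_1)$ for skew families. The form of a pure node is a difference of two coordinates that belong to different pairs of players and agree on the shared player's strategy. Conversely, every such difference is the form of a node.

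Regard a node with form $z'-z$ as an arc from $z$ to $z'$. Since $X$ is balanced, its arcs contain a directed cycle. Follow this cycle for $2h-1$ steps, going around it repeatedly if necessary. The first arc uses one strategy of each player. Each later arc introduces at most one strategy, and consecutive arcs do so for different players. The walk therefore lies in a pure $h$-box.

Within a box, any coordinate can be reached from any other in at most three arcs. By symmetry, the only cases are
$$(\rho_1,\rho_2)\to(\rho_1,\rho_3')\to(\rho_2',\rho_3'),\qquad(\rho_1,\rho_2)\to(\rho_2,\rho_3')\to(\rho_1',\rho_3')\to(\rho_1',\rho_2').$$
Close the walk in this way, using nodes of value at least $-\Delta$. The result is balanced, has at most $2h+2$ nodes, and has total value at least $(2h-4)\Delta$. Thus $(2h-4)\Delta\le(2h+2)\eta$. ∎

### A.4 Proof of Theorem 4.2

The lower bound is Theorem 4.1. For the upper bound, put
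$$d=n-1,\qquad L=2n^2\ell,\qquad M=(96n^4\ell^2)^2.$$
The assumption on $k$ gives $h\ge2nM^2L$.

**Step 1: the certificate graph.** Give a node $(i,s,\sigma)$ one *half-edge* in each direction $j\ne i$, with form $\sigma w_{ij}(s_i,s_j)$. We call $s_i$ its *own* strategy and $s_j$ its *opposing* strategy. Changing $s_j$ affects no other half-edge of the node.

The form of each half-edge of $X$ is plus or minus a coordinate of $w$. Since $X$ is balanced, its half-edges can be paired so that paired forms cancel. This gives a $d$-regular multigraph with two kinds of edges:

- An *internal* edge joins nodes with the same player, the same own strategy and opposite signs.
- A *crossing* edge joins nodes $(i,\rho,\sigma)$ and $(j,\rho',\sigma)$ with $i\ne j$, $\rho_i=\rho_i'$ and $\rho_j=\rho_j'$.

Let $H$ be a connected component, and let $V$ be its number of nodes. It is balanced and has average value $\Delta>\eta$, so $V>h\ge\ell$. A *cluster* is a connected component of $H$ under its internal edges. All nodes of a cluster have the same player and own strategy.

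**Step 2: cutting.** Choose a spanning tree of $H$ that contains a spanning tree of each cluster, and root it. Repeatedly take a lowest non-root node whose remaining subtree has at least $\ell$ nodes, and detach that subtree. This deletes $r\le V/\ell$ edges and leaves *pieces* of at most $d\ell$ nodes.

Call a cluster *broken* if its tree lost an edge. The trees of the broken clusters fall into at most $2r$ *fragments*. While some piece contains two fragments, delete a crossing edge on the path between them. Each such deletion increases the number of pieces that contain a fragment, so there are at most $2r$ of them. We finish with at most $1+3r\le4V/\ell$ pieces, each containing at most one fragment.

The pieces that meet a given broken cluster form a *family*. Every other piece is a family by itself. An edge of $H$ is *cut* if its ends lie in different pieces. A cut internal edge always joins two pieces of the same family.

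The number $C$ of cut edges is at most $dV/2-(V-4V/\ell)$. Hence
$$V+2C\le(n-2+8/\ell)V.\tag{2}$$

**Step 3: repairing the cuts.** Fix a pure profile $o$. Let $\lambda_{ij}^\sigma\in S_i$ be the average strategy of player $i$ over the cut crossing edges with players $i,j$ and sign $\sigma$, whenever there are any. Take two copies of $H$, each with its own pieces and families, and orient every cut edge oppositely in the two copies.

Suppose that the node $(i,\rho,\sigma)$ is the head of the cut edges in directions $j_1,\dots,j_t$. Put $s^0=\rho$. Obtain $s^q$ from $s^{q-1}$ by replacing coordinate $j=j_q$ with $o_j$ if the $q$th edge is internal, and with $\lambda_{ji}^\sigma$ if it is crossing. Replace the node by $(i,s^t,\sigma)$. For each $q$, add the two nodes
$$(i,s^{q-1},\sigma)\quad\text{and}\quad(i,s^q,-\sigma)$$
to the piece that contains the tail of the $q$th edge.

Do this at every head. The values telescope, so the total value is still $2V\Delta$. There are now $2(V+2C)$ nodes.

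Most half-edges cancel within their own piece:

- The forms on uncut edges have not changed.
- The half-edge at the tail of the $q$th edge cancels half-edge $j_q$ of $(i,s^{q-1},\sigma)$.
- The two added nodes cancel each other in every direction other than $j_q$.

Each cut edge leaves exactly two *loose* half-edges, both in direction $j=j_q$. Their forms are $\theta\sigma w_{ij}(\rho_i,s_j^q)$, with $\theta=+1$ in the head's piece and $\theta=-1$ in the tail's piece. Each piece now has at most $d\ell(1+2d)\le L$ nodes and at most $d^2\ell\le L$ loose half-edges.

We will use two facts about the loose half-edges.

(a) Consider a family whose broken cluster has player $i$ and own strategy $a$. Its loose half-edges from internal edges have forms $\pm w_{ij}(a,o_j)$. For each $j$, their signs sum to zero over the family. Other families have no such half-edges.

(b) Give a loose half-edge from a crossing edge the *type* $\tau=(i,j,\sigma,\theta)$. Put $\tau^*=(j,i,\sigma,\theta)$ and $\lambda_\tau=\lambda_{ij}^\sigma$. There are at most $4n^2$ types. Because both orientations were used, types $\tau$ and $\tau^*$ are equally numerous, and the own strategies of type $\tau$ average to $\lambda_\tau$. Their opposing strategy is $\lambda_{\tau^*}$.

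**Step 4: sampling.** Let $Q\le2V$ be the number of pieces in the two copies. To draw a *bundle*, pick a uniformly random piece, and then draw $M$ pieces independently and uniformly from its family. Each of these $M$ draws is marginally uniform over all $Q$ pieces. A *batch* consists of $M$ independent bundles.

Put $A=2VM^2/Q\ge M^2$ and $\beta=LM^{3/2}$. A batch has expected value $A\Delta$. By (2), its expected number of nodes is at most $(n-2+8/\ell)A$.

Let $K_\tau$ be the number of loose half-edges of type $\tau$ in a batch. Let $\alpha_\tau$ be their average own strategy, or $\lambda_\tau$ if there are none. By (b), the means $\kappa_\tau=\mathbb EK_\tau$ satisfy $\kappa_\tau=\kappa_{\tau^*}$ and $\mathbb E[K_\tau\alpha_\tau]=\kappa_\tau\lambda_\tau$. The count $K_\tau$ is a sum of $M$ independent variables in $[0,ML]$. It follows that
$$\mathbb E|K_\tau-\kappa_\tau|\le\beta,\qquad\kappa_\tau\|\mathbb E\alpha_\tau-\lambda_\tau\|_1=\|\mathbb E[(\kappa_\tau-K_\tau)\alpha_\tau]\|_1\le\beta.\tag{3}$$

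Let $R<2n$ be the least power of two with $R\ge n$. Draw $R$ independent batches, indexed by the group $\mathbb Z_2^{\log_2R}$, and give the players distinct labels $b_i$ in this group. We indicate batches by superscripts.

In batch $p$, replace the opposing strategy of each loose half-edge of type $\tau=(i,j,\sigma,\theta)$ by $\alpha_{\tau^*}^{p'}$, where $p'=p+b_i+b_j$. Call the resulting multiset of nodes $Y$. It has at most $RM^2L\le h$ nodes.

**Step 5: the value of $Y$.** Condition on batch $p$ and consider one of its nodes. Its new coordinates come from distinct batches other than $p$, so they are independent. By multilinearity, its expected value is obtained by putting $\mathbb E\alpha_{\tau^*}$ in each replaced coordinate.

Changing one coordinate from $s_j$ to $s_j'$ changes $e_i$ by at most $\Delta\|s_j-s_j'\|_1$. By (3),
$$\mathbb E[\operatorname{value}(Y)]\ge RA\Delta-R\Delta\sum_\tau\kappa_\tau\|\mathbb E\alpha_{\tau^*}-\lambda_{\tau^*}\|_1\ge R\Delta(A-4n^2\beta).\tag{4}$$

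**Step 6: the forms of $Y$.** The profiles of $Y$ span an $h$-box. Take $w$ satisfying (1) on this box. Then $\operatorname{value}(Y)$ is at most $\eta|Y|$ plus the sum of the loose forms at $w$. Since $w$ depends on the sample, we bound this sum using only the estimate $|w_{ij}|\le10\Delta$, which extends to convex combinations of strategies in the box.

First consider the half-edges in (a). Fix a bundle and a direction $j$, and condition on the bundle's family. The coefficient of $w_{ij}(a,o_j)$ is a sum of $M$ independent mean-zero variables in $[-L,L]$, so its expected absolute value is at most $L\sqrt M$. There are $RM$ bundles, so the expected contribution is at most $10nR\beta\Delta\le4n^2R\beta\Delta$.

Next consider the half-edges in (b). Pair type $\tau$ in batch $p$ with type $\tau^*$ in batch $p'=p+b_i+b_j$. This pairing is an involution. By skewness, the two groups together contribute
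$$\theta\sigma\,(K_\tau^p-K_{\tau^*}^{p'})\,w_{ij}(\alpha_\tau^p,\alpha_{\tau^*}^{p'}).$$
By (3), this has expected absolute value at most $20\beta\Delta$. There are at most $2n^2R$ pairs, so the expected contribution is at most $40n^2R\beta\Delta$.

Combining these bounds with (4) and dividing by $RA$ gives
$$\Delta\,(1-48n^2\beta/A)\le(n-2+8/\ell)\,\eta.$$
Finally, $48n^2\beta/A\le48n^2L/\sqrt M=1/\ell$, and $n-2+8/\ell\le(n-2)(1+8/\ell)$. Therefore
$$\delta\le\Delta\le(n-2)\,\frac{\ell+8}{\ell-1}\,\eta.\qquad∎$$

### A.5 Proof of Theorem 4.4

**Upper bound.** Fix a pure profile $o$. For $T\subseteq N$, let
$$\partial_Tf(\rho)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(\rho_U,o_{-U}).$$
The expansion $f=\sum_T\partial_Tf$ is the unique one whose $T$th term depends only on $\rho_T$ and vanishes when $\rho_j=o_j$ for some $j\in T$.

A game $v$ is CSP exactly when $\partial_Tv_i=0$ for $|T\setminus\{i\}|\ge2$ and $\sum_i\partial_Tv_i=0$ for $T\ne\emptyset$. These conditions are linear, and each involves a single pair $(T,\rho_T)$. We may therefore build a CSP game $v$ by taking each vector $\partial_Tv(\rho_T)$, $|T|\le2$, from a different CSP game or from an average of CSP games.

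Write $\check u^B$ for a fit on a box $B$. To bound the error of $v_i$ at $\rho$, we compare it with a fit $\check u$ on the box spanned by $\rho$ and $o$. For any $k$-box $B$, the function $D=\check u_i^B-\check u_i$ satisfies $|D|\le2\delta_k$ on the intersection of the two boxes.

For the bound in terms of $n$, take $\partial_Tv(\rho_T)$ from a fit on the box spanned by $o$ and $(\rho_T,o_{-T})$. Then $|\partial_T(v_i-\check u_i)(\rho)|\le2^{|T|+1}\delta_k$. Only the sets $\emptyset$, $\{i\}$, $\{j\}$ and $\{i,j\}$ contribute, so
$$|v_i(\rho)-u_i(\rho)|\le\big(1+2+4+12(n-1)\big)\delta_k.$$

For the bound in terms of $m$, put $p=(k-1)/(m-1)$. Choose the sets $B_j$ independently, each of size at most $k$, so that $B_j$ contains $o_j$ and contains each other pure strategy with probability $p$. Set
$$\partial_Tv(\rho_T)=\mathbb E\big[\partial_T\check u^B(\rho_T)\ \big|\ \rho_j\in B_j\text{ for all }j\in T\big].$$
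The sets $\emptyset$ and $\{i\}$ contribute at most $6\delta_k$, as before.

Let $J=\{j\ne i:\rho_j\in B_j\setminus\{o_j\}\}$, and abbreviate $D(\rho_U,o_{-U})$ to $D[U]$. Then
$$\sum_{j\in J}\partial_{\{j\}}D=D[J]-D[\emptyset],\qquad\sum_{j\in J}\partial_{\{i,j\}}D=D[J\cup\{i\}]-D[J]-D[\{i\}]+D[\emptyset].$$
The first sum is at most $4\delta_k$ in absolute value. The second is at most $8\delta_k$ in absolute value when $\rho_i\in B_i$. The sets $\{j\}$ contribute $1/p$ times the expectation of the first sum. The sets $\{i,j\}$ contribute $1/p$ times the expectation of the second, given $\rho_i\in B_i$. Adding the error of $\check u$ gives $(7+12/p)\delta_k$.

**Lower bound.** Give each player the strategy set $\mathbb Z_m$. Choose independent uniform shifts $g_{ij}$ for $i<j$, and put $g_{ji}=-g_{ij}$. Make strategy $a$ of player $i$ adjacent to strategy $a+g_{ij}$ of player $j$. Let $u_i$ be the number of opponents who play a neighbor of $\rho_i$.

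Let $\mu_i$ be the distribution in which $i$ plays uniformly and everyone else plays the adjacent strategy. Let $s$ be the uniform mixed profile. The pair $(\rho_i,\rho_j)$ has the same law under $\mu_i$ and $\mu_j$, so $\sum_i(\mathbb E_{\mu_i}v_i-v_i(s))=0$ for every CSP game $v$. For $u$, this sum is $n(n-1)(1-1/m)$. Hence
$$\delta\ge\tfrac12(n-1)(1-1/m).$$

Now take a set of $q$ strategies, with at most $k$ for each player. The number of edges it spans is a sum of $\binom n2$ independent variables in $[0,k]$, and has mean at most $qnk/(2m)$. By Hoeffding's inequality, it exceeds its mean by $n^{7/4}$ with probability at most $\exp(-4n^{3/2}/k^2)$. There are at most $2^{nm}$ sets, so for large $n$ we can fix shifts for which this never happens.

Every such set then spans at most $tq$ edges, where $t=\lceil nk/(2m)+n^{7/8}\rceil$. For $q<n^{7/8}$ this follows from the trivial bound $q^2$.

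A graph in which every $q$ vertices span at most $tq$ edges has an orientation with all out-degrees at most $t$ (Hakimi, 1965). Orient the graph of a pure $k$-box in this way. Let $w_{ij}(a,b)$ be $-1$ if $a\to b$, $+1$ if $b\to a$, and $0$ otherwise. Then $0\le u_i-w_i\le2t$ on the box, so taking $c=t$ gives $\delta_k\le t$. Letting $n\to\infty$ proves the claim. ∎

### A.6 Proof of Theorem 5.1

For any skew $w$ and profiles $s,t$, we have $\sum_i[w_i(s_i,t_{-i})+w_i(t_i,s_{-i})]=0$. Using a fit on the box spanned by $s$ and $t$, we obtain, for $r\in\{s,t\}$,
$$\Big|\sum_i\big[u_i(s_i,t_{-i})+u_i(t_i,s_{-i})-u_i(s)-u_i(r)\big]\Big|\le4n\delta_2.\tag{5}$$

**Part 1.** Let each $t_i$ be a best response to $s_{-i}^\mu$. Apply (5) with $r=t$, first to $s=s^\mu$ and then to $s=\rho\sim\mu$. This gives
$$\begin{aligned}\sum_i[u_i(t_i,s_{-i}^\mu)-u_i(s^\mu)]&\le4n\delta_2+\mathbb E\sum_i[u_i(t)-u_i(\rho_i,t_{-i})]\\&\le8n\delta_2+\mathbb E\sum_i[u_i(t_i,\rho_{-i})-u_i(\rho)]\\&\le8n\delta_2+n\epsilon.\end{aligned}$$
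Every term on the left is nonnegative, so each obeys this bound.

**Part 2.** Apply (5) with $r=s=\rho\sim\mu$. For every profile $t$, the CCE inequalities give
$$\frac1n\sum_iu_i(s_i^\mu,t_{-i})\ge2\bar u-(\bar u+\epsilon)-4\delta_2=\bar u-\epsilon-4\delta_2.\tag{6}$$

Let $\bar y$ be the average of $y^1,\dots,y^{n-1}$. Seat the opponents uniformly at random together with an imaginary agent who plays $\bar y$, and let $t$ be the resulting profile.

Fix a seat $i$ and write $f=u_i(s_i^\mu,\cdot)$. Let $z$ be the result of seating the real opponents uniformly in the seats other than $i$. Given that the imaginary agent is in seat $i$, the profile $t_{-i}$ has the law of $z$. Given that it is in seat $j\ne i$, the profile $t_{-i}$ has the law of $(\bar y_j,z_{-j})$.

Let $z'$ be an independent copy of $z$. A fit on the box spanned by $(s_i^\mu,z)$ and $(s_i^\mu,z')$ shows that
$$|f(z)+f(z')-f(z_j',z_{-j})-f(z_j,z_{-j}')|\le4\delta_2.$$
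Since $\mathbb Ez_j'=\bar y_j$, taking expectations gives $|\mathbb Ef(z)-\mathbb Ef(\bar y_j,z_{-j})|\le2\delta_2$. Hence $\mathbb Ef(z)\ge\mathbb Ef(t_{-i})-2\delta_2$.

The learner's expected utility is the average of $\mathbb Ef(z)$ over the seats $i$. By (6), it is at least $\bar u-\epsilon-6\delta_2$. ∎
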